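# Knownness Thresholds for Model-Based Reinforcement Learning in Non-Markovian Reward Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

When a reward is specified by an automaton, a model-based agent can estimate each environment transition once and reuse the estimate in every automaton state. QR-Max does this after $m$ samples, and its guarantee takes $m$ large enough for accuracy in $\ell_1$. We ask what happens for smaller $m$, when the estimate is still accurate enough for planning. With $|S|$ environment states and effective horizon $H$, we show that the logarithm of the worst-case number of suboptimal steps scales as $H\min\{1,|S|/m\}$, up to logarithmic factors. The critical threshold is therefore about $|S|H$. At this threshold, plus a term only logarithmic in $|S|$, QR-Max is PAC-MDP. Below it, an automaton with $O(\log|S|\log H)$ bits of memory can force exponentially many suboptimal steps. The automaton reads the agent's estimate from its choices and records an encoding of it in the set of unexplored transitions. It then makes the planner act as the prover in an interactive proof.

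## 1 Introduction

In a Non-Markovian Reward Decision Process (NMRDP), rewards depend on the history of the system, usually through a finite automaton [Bacchus et al., 1996; Toro Icarte et al., 2022]. The automaton does not influence the environment, so one transition model can serve all automaton states. Trapasso, Iocchi and Patrizi [2025] build QR-Max on this observation. It freezes the estimate of each environment transition after $m$ samples, learns each automaton transition from one observation, and is optimistic about everything else.

The threshold $m$ is the algorithm's main parameter. Its analysis needs an estimate that is accurate in $\ell_1$. This takes about $|S|H^2/\epsilon^2$ samples, where $H=1/(1-\gamma)$ and values are scaled to $[0,1]$. Yet the experiments use $m=39$ throughout, and the bound for the continuous-state variant is stated with logarithmic thresholds. Small thresholds are plausible, since planning for a fixed automaton needs only $\mathrm{poly}(H/\epsilon)$ samples per transition, times a logarithm. How many samples does it take before a shared transition can safely be called known?

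We answer this question up to logarithmic factors. Let $N$ be the worst-case number of steps at which the policy is not $\epsilon$-optimal, for a fixed $\epsilon\le1/5$. Once $m$ is large enough for planning,

$$
\ln N=\widetilde\Theta\Big(H\min\Big\{1,\frac{|S|}{m}\Big\}\Big),
$$

whenever the right-hand side is more than polylogarithmic and the automaton may have $|S|^{O(\log H)}$ states. The upper bound lowers the coefficient of $|S|$ in the PAC threshold from $H^2/\epsilon^2$ to $\widetilde O(H)$. The lower bound shows that neither the power of $|S|$ nor the power of $H$ can be lowered further. Even at $m=|S|$, the cost of exploration can be exponential in the horizon, up to logarithmic factors in the exponent.

The lower bound comes from an interaction between the two things QR-Max learns. The automaton is fixed before any sample is drawn, but its unexplored part depends on the samples. We arrange for that part to encode the outcomes whose probabilities were overestimated. The agent then believes that it can reach an unexplored transition by drawing unusually many of those outcomes. In the real environment this almost never happens, so the agent repeats the same costly attempt and learns nothing that changes its plan.

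## 2 Related Work

The analyses of R-Max [Brafman and Tennenholtz, 2002] by Kakade [2003] and Strehl et al. [2009] use thresholds linear in the number of states. Our upper bound uses their argument that mistakes can be charged to visits to unknown components. Szita and Szepesvári [2010] remove the linear threshold by modifying the algorithm, and Lattimore and Hutter [2012] and Zhang et al. [2021] sharpen the dependence on the horizon. These methods keep updating their estimates. We study estimates that are frozen and shared, a design also used for factored MDPs [Kearns and Koller, 1999].

For reward machines, Bourel et al. [2023; 2024] and Lin and Zhang [2025] prove regret bounds for algorithms with confidence sets or bonuses. The last of these bounds is logarithmic in the size of a known machine. Jin et al. [2020] show that serving all reward functions from one data set costs an extra factor of $|S|$. All these costs are polynomial. We know of no earlier lower bound for QR-Max, and of no proof that it is PAC-MDP below the $\ell_1$ threshold.

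Our construction borrows from two other areas. Reconstructing a sample from an algorithm's answers and then using it against the algorithm is the standard attack in adaptive data analysis [Hardt and Ullman, 2014; Dwork et al., 2015]. Multilinear extensions, and the reduction of two claims about a polynomial to one, come from interactive proofs [Lund et al., 1992; Goldwasser et al., 2015]. Fortnow and Lund [1993] use such tools to build public-coin verifiers with little memory. What we add is a way to write the encoded sample into a learner's unexplored transitions, and to use the verifier to keep those transitions unexplored.

## 3 Background

An NMRDP has environment states $S$, actions $A$, a kernel $P(s'|s,a)$, and a deterministic automaton with states $Q$ and transition function $\eta:Q\times S\to Q$. The agent observes $x=(s,q)$. Action $a$ leads to $s'\sim P(\cdot|s,a)$ and $q'=\eta(q,s')$. The reward $R_E(s,a,s')+R_{\mathcal A}(q,s',q')$ is deterministic and lies in $[0,1]$. The agent initially knows neither $P$, $\eta$, nor the rewards.

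We work with the *cost* $c=1-\text{reward}$. The *loss* of a policy is $U^\pi(x)=(1-\gamma)\,\mathbb E_x^\pi\sum_{t\ge0}\gamma^tc_t\in[0,1]$, and $U^*$ is the least loss. For an *entry* $z=(s,q,a)$, define

$$
(\mathcal BU)(z)=\sum_{s'}P(s'|s,a)\big[(1-\gamma)c(z,s')+\gamma\,U(s',\eta(q,s'))\big].
$$

Then $U^*(x)=\min_a(\mathcal BU^*)(x,a)$. We write $\log$ for the binary logarithm.

**QR-Max.** We take the thresholds $t_E=m$ and $t_Q=1$. Let $\hat P(\cdot|s,a)$ be the empirical distribution of the first $m$ successors of $(s,a)$, and let $\hat{\mathcal B}$ be the corresponding backup. The entry $(s,q,a)$ is *known* if $(s,a)$ has $m$ samples and the automaton pair $(q,s')$ has been observed for every sampled successor $s'$. The agent acts greedily for the solution of

$$
\hat U(x)=\min_a\hat J(x,a),\qquad
\hat J(z)=\begin{cases}(\hat{\mathcal B}\hat U)(z)&\text{if $z$ is known,}\\ 0&\text{otherwise.}\end{cases}
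$$

Planning is exact. Ties are broken arbitrarily, and the policy changes only when a counter changes. Trapasso et al. also describe optimism as applying only to the probability of unseen successors. Our proofs cover that reading too, with "executes an unknown entry" replaced by "uses an unknown pair".

A step is a *mistake* if the current policy $\pi$ and state $x$ satisfy $U^\pi(x)>U^*(x)+\epsilon$. A rule for choosing $m$ is *PAC-MDP* if, with probability $1-\delta$, the number of mistakes is polynomial in $|S|,|Q|,|A|,H,1/\epsilon$ and $1/\delta$.

## 4 Guarantees Below the $\ell_1$ Threshold

For $\epsilon,\delta\in(0,1)$, set

$$
L=\ln\frac{14|S|^2|Q||A|}{\delta},\quad
\tau=\frac{\epsilon}{16H^2},\quad
T=\Big\lceil H\ln\frac{16H}{\epsilon}\Big\rceil,\quad
m_0=\frac{L}{\tau^2},
$$

$$
\kappa=1+\frac{9|S|L}{m},\qquad \rho=\frac{\delta}{14|S|^2|A|m}.
$$

In this section $m\ge m_0$. We regard the first $m$ successors of every pair as drawn in advance. A transition is *rare* if $P(s'|s,a)<L/(|S|m)$.

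**Lemma 1 (Coarse Accuracy).** *With probability at least $1-\delta/2$, the following hold for all entries $z$ and pairs $(s,a)$:*

1. *$|(\hat{\mathcal B}U^*)(z)-(\mathcal BU^*)(z)|\le\tau$.*
2. *The rare successors have total $\hat P$-probability at most $3L/m$, and the others satisfy $\sum_{s'}\hat P(s'|s,a)^2/P(s'|s,a)\le\kappa$.*
3. *Every sampled successor has $P(s'|s,a)\ge\rho$.*

The *gap* of the greedy policy at $x$ is $g(x)=(\mathcal BU^*)(x,\pi(x))-U^*(x)$.

**Lemma 2 (Escape from a Suboptimal Action).** *On the event of Lemma 1, the following holds for every set of known entries. If $g(x)\ge\epsilon/(2H)$, then in the true process $\pi$ executes an unknown entry within $T$ steps from $x$ with probability at least $(\epsilon/4H)^2\kappa^{-T}$.*

**Theorem 3 (Mistake Bound).** *For every $m\ge m_0$, with probability at least $1-\delta$, the number of mistakes of QR-Max is*

$$
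O\!\left(\frac{TH^3}{\epsilon^3\rho}\Big(|S||A|m+|S||Q|+\ln\frac2\delta\Big)\Big(1+\frac{9|S|L}{m}\Big)^{T}\right).
$$

*Proof Sketch.* The model is accurate for the single function $U^*$. A clearly suboptimal action can therefore look best only if the model expects it to lead to an unknown entry. A change of measure turns this expectation into a true probability, at the price $\kappa^T$. Appendix A gives the full proofs.

**Comparison with the $\ell_1$ Analysis.** The usual argument needs model probabilities and true probabilities to agree up to a small additive error. Here a likely escape in the model only has to keep an inverse-polynomial probability in the true process. This is why $\epsilon$ disappears from the coefficient of $|S|$. We have not optimized $m_0$ or the polynomial factor.

## 5 An Exponential Lower Bound

We now show that the exponential factor in Theorem 3 is necessary. Fix $|S|$, $H\ge2$ and $m$. Let $W=2^r$ be the largest power of two with $W+4\le|S|$, and set

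$$
\ell=\lceil2\log H\rceil,\qquad n=\Big\lfloor\frac{H}{100\,r\ell}\Big\rfloor,\qquad \Delta=\frac1{16}\min\Big\{1,\sqrt{W/m}\Big\}.
$$

### The Environment

The actions are $0,1,2$. The states are $o_0,o_1,o_2$, the *faces* $i\in\{0,1\}^r$, and a state $\star$. Any remaining states are unreachable.

Action $a$ moves $o_j$ to $o_a$, except that action 2 in $o_2$ *rolls a die* and moves to a uniformly random face. Every action moves a face or $\star$ to $o_0$. Finally, each transition is overwritten by a jump to $\star$ with a very small probability $p$. The agent is unlikely to record a jump, so it plans as if there were none. We set $R_E=0$.

Let $\mu$ be the uniform distribution on faces and $\hat\mu$ the agent's frozen estimate of it. The overestimated faces form the set $B=\{i:\hat\mu(i)>1/W\}$. Over the field $\mathbb F$ with $2^\ell$ elements, define

$$
f(u)=\sum_{i\in B}\ \prod_{j:\,i_j=1}u_j\prod_{j:\,i_j=0}(1-u_j),\qquad u\in\mathbb F^r .
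$$

This function is affine in each coordinate and equals the indicator of $B$ on faces. The automaton will not depend on $B$ or $f$.

### The Automaton as a Graph

We use three kinds of automaton states, called nodes.

- A *choice node* $v$ is occupied when the environment is in $o_0$ or $o_1$. Its *edge* $a$ is the transition $(v,o_a)$. Edges 0 and 1 lead to choice nodes or sinks. Edge 2 leads to a die node or a sink.
- A *die node* is occupied in $o_2$. It has edges 0 and 1 as above. For each face it also has a target, which is a choice node or a sink. The target is reached through an auxiliary automaton state while the environment returns to $o_0$.
- A *sink of rate* $\theta>0$ loops at cost $\theta$ on every symbol except $\star$.

On reading $\star$, a node moves through an auxiliary state to a choice node, its *hidden successor*.

Unspecified costs are 1. Unspecified edges lead to the *dead* sink, which has rate 1. Unspecified hidden successors are the first node of the schedule defined below. The process starts at $o_0$ in the dead sink.

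### Reading the Estimate

Let $\beta=(\lfloor m/W\rfloor+\frac12)/m$. Then $\hat\mu(i)>\beta$ for $i\in B$ and $\hat\mu(i)<\beta$ otherwise.

A *reader* for face $i$ is a choice node with two private sinks of rate $1/2$, called Yes and No. Edge 0 leads to No at cost $(1-\gamma\beta)/2$. Edge 2 leads to a die node whose targets are all Yes. Each step on this second route costs $1/2$, except that the roll costs 0 if it shows $i$. Once the reader is known, the model losses of the two routes are

$$
\frac12-\frac{\gamma\beta}{2H}\qquad\text{and}\qquad\frac12-\frac{\gamma\hat\mu(i)}{2H}.
$$

The agent therefore ends in Yes exactly when $i\in B$.

The hidden successors of Yes and No do not affect this choice. We can thus link readers into a *chain* that scans the faces in order and accumulates a sum over $B$. A chain has one reader for each face and partial sum.

### Storing the Estimate

For each $(u,y)\in\mathbb F^r\times\mathbb F$, the *reservoir* $R_{u,y}$ is a complete binary tree of choice nodes with $k$ levels, linked by edges 0 and 1. The depth $k$ is fixed below. A reservoir attracts the agent for as long as it contains an untraversed edge.

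The *erasing chain* for $(u,y)$ computes $f(u)$. It leads to the root of $R_{u,y}$ if $f(u)\ne y$, and to the schedule otherwise. Running these chains many times leaves only the reservoirs with $f(u)=y$ attractive.

### The Game

For each $h\in\{0,\dots,W\}$ there is a game $G_h$. At its root, edge 0 costs $1/4$ and leads to a sink of rate $1/4$. Edge 1 starts the following program, in which $(u,y)$ stands for the claim $f(u)=y$.

> 1. Set $u=0$ and $\text{score}=0$. The agent announces a bit $y$.
> 2. Repeat $n$ times:
>    - Roll the die and call the face $u'$. The agent announces a bit $y'$, which is added to the integer score.
>    - For $j=1,\dots,r$:
>      - The agent announces $\sigma,\sigma'\in\mathbb F$.
>      - *Checkpoint:* the agent may quit.
>      - Draw a challenge $\xi\in\mathbb F$.
>      - Set $y\leftarrow y+\sigma(\xi-u_j)$ and $y'\leftarrow y'+\sigma'(\xi-u'_j)$. Then set $u_j\leftarrow\xi$ and $u'_j\leftarrow\xi$.
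>    - Now $u=u'$. If $y\ne y'$, go to the dead sink.
> 3. If $\text{score}\ge n(h/W+\Delta/2)$, go to the root of $R_{u,y}$. Otherwise go to the dead sink.

There is one node for each program position and assignment of the variables, so arithmetic takes no time. A bit is announced by taking edge 0 or edge 1. A roll takes three steps, starting from a choice node. A challenge consists of the first coordinates of $\ell$ rolls. The checkpoint is the choice node that starts the first of these rolls. Its edge 0 quits: it costs $1/2$ and leads to a sink of rate $1/2$. The game lasts at most $2+n(4+5r\ell)\le 2+0.06H$ steps.

A checkpoint is *honest* if two conditions hold. First, $t\mapsto y+\sigma(t-u_j)$ is the restriction of $f$ to the line through $u$ in direction $j$. Second, the same is true for the primed variables.

A *counting chain* computes $|B|$ and leads to the root of $G_{|B|}$.

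### The Schedule

The *schedule* is a sequence of choice nodes, each with a prescribed target. Edge 0 is a loop of cost $1/(2H)$. Edge 1 or edge 2, depending on the kind of target, leads to the target. The hidden successor is the next node of the sequence. For the last node it is the head of the counting chain.

Let $\nu$ be the number of choice and die nodes in all chains and games. Put $n_0=2+\lceil W\ln(100W\nu)\rceil$ and $k=\lceil\log(\nu n_0)\rceil+1$. The first part of the schedule targets each of these $\nu$ nodes $n_0$ times. The second part targets the head of each erasing chain $3\cdot2^k$ times.

### Guarantees of the Construction

The agent has *settled* when it is at a node that it will never leave without a jump, and all entries of that node reachable in its model are known. In the *ideal run*, each jump is suppressed unless the agent has settled. For small $p$, the real run follows the ideal run for as long as we need (Appendix B.1).

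Let

$$
\Lambda=\frac{H\min\{1,|S|/m\}}{\log|S|\,\log H}.
$$

The next two lemmas assume that $|S|$, $m$ and $\Lambda$ exceed a large absolute constant.

**Lemma 4 (Encoded Estimate).** *In the ideal run, with probability at least $0.97$, the following hold when the schedule is first completed:*

1. *$\hat\mu(B)\ge\mu(B)+\Delta$, and under $\hat\mu$ each value of a challenge has probability less than $1/H$.*
2. *All choice and die nodes of the chains and games are known.*
3. *The model loss at the root of $R_{u,y}$ is at most $k/H$ if $f(u)=y$, and is 1 otherwise.*

**Lemma 5 (Honest Planning).** *Under these conditions, the agent takes edge 1 at the root of $G_{|B|}$ and quits at every dishonest checkpoint. Its true probability of reaching a reservoir in that game is at most $e^{-n\Delta^2/2}$.*

**Theorem 6 (Lower Bound).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $H\ge2$ and $|S|,m,\Lambda\ge C_0$. Then there is an NMRDP with $|S|$ environment states, three actions and $|Q|=\lceil|S|^{C_0\log H}\rceil$ on which, with probability at least $0.9$, QR-Max with threshold $m$ makes at least $e^{c_0\Lambda}$ mistakes at accuracy $\epsilon=1/5$. This holds for every tie-breaking rule.*

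*Proof Sketch.* In the model, truthful announcements give a high score and end in an attractive reservoir, so the agent plays. A false announcement almost certainly survives each challenge, so quitting is better than lying. With the real die, a truthful score is high enough only with exponentially small probability. Until that happens the model losses stay the same, and the agent keeps playing. Appendix B gives the full proofs.

**Corollary 7 (Critical Threshold).** *The rule $m=\lceil|S|HL+m_0\rceil$ is PAC-MDP. For any constants $\alpha\in(0,1)$ and $K\ge1$, no rule satisfying*

$$
C_0\le m\le\big(|S|H^{1-\alpha}+|S|^{1-\alpha}H^K\big)(L/\epsilon)^K
$$

*on all sufficiently large instances is PAC-MDP.*

*Proof.* For the first rule, $\kappa^T\le e^{9T/H}\le e^9(16H/\epsilon)^9$, so the bound of Theorem 3 is polynomial.

For the second claim, take $\epsilon=1/5$, $\delta=1/2$ and $|S|=\lceil H^{K/\alpha}\rceil$, with $|Q|$ as in Theorem 6, and let $H\to\infty$. Then $L=O(\log^2H)$ and $m\le2|S|H^{1-\alpha}(5L)^K$, so eventually $\Lambda\ge H^{\alpha/2}$. Theorem 6 gives $\exp(c_0H^{\alpha/2})$ mistakes, while any polynomial in the parameters is $\exp(O(\log^2H))$. ∎

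**Comparison with a Known Automaton.** Suppose that $m\ge m_0$ and that the automaton is given, so that every automaton pair counts as known. On the same instance, with high probability, all entries reachable in the model become known before the first jump. The proof of Lemma 2 then shows that every gap is below $\epsilon/(2H)$, and no further mistakes occur. The frozen estimate is thus good enough for the task. The exponential cost comes from using it to plan the exploration of the automaton.

## 6 Conclusions

We determined, up to logarithmic factors, how the exponent of QR-Max's worst-case mistake count depends on its threshold. A shared estimate needs about $|S|/(1-\gamma)$ samples before it can safely guide exploration. For large state spaces, this is fewer than $\ell_1$ accuracy requires and far more than planning requires.

The lower bound concerns this algorithm, and does not apply to learners that keep refining their estimates. Our automata have quasi-polynomial size, which is enough to rule out polynomial mistake bounds. We leave open whether automata of polynomial size can force the same exponential cost.

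## A Detailed Proofs for the Upper Bound

### A.1 Proof of Lemma 1 (Coarse Accuracy)

By Hoeffding's inequality, part 1 fails for a given entry with probability at most $2e^{-2m\tau^2}\le2e^{-L}$.

For part 2, fix $(s,a)$ and omit it from the notation. A variable $X\in[0,b]$ satisfies $\mathbb Ee^{X/b}\le e^{2\mathbb EX/b}$. Hence the average of $m$ independent copies is at most $2\mathbb EX+bL/m$, except with probability $e^{-L}$. We apply this twice.

- The indicator of a rare successor has mean at most $L/m$. So the rare successors have $\hat P$-probability at most $3L/m$.
- The variable $\mathbf 1[s'\text{ not rare}]/P(s')$ has mean at most $|S|$ and is at most $|S|m/L$. So $\sum_{\text{not rare}}\hat P(s')/P(s')\le3|S|$.

The Bernoulli divergence satisfies $\mathrm{kl}(v\|w)\ge(v-w)^2/(2\max\{v,w\})$. By Chernoff's bound, each $s'$ therefore satisfies

$$
(\hat P(s')-P(s'))^2\le\frac{2L}{m}\big(\hat P(s')+P(s')\big),
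$$

except with probability $2e^{-L}$. Summing over the successors that are not rare gives

$$
\sum\frac{\hat P^2}{P}=\sum\frac{(\hat P-P)^2}{P}+2\sum\hat P-\sum P\le\frac{8|S|L}{m}+2-\Big(1-\frac Lm\Big)\le\kappa .
$$

These failure probabilities total at most $6|S|^2|Q||A|e^{-L}=6\delta/14$. Part 3 fails with probability at most $|S||A|m\cdot|S|\rho=\delta/14$. ∎

### A.2 Proof of Lemma 2 (Escape from a Suboptimal Action)

Let $z$ be a truly optimal entry at a state $x'$. Then $\hat U(x')-U^*(x')\le\hat J(z)-(\mathcal BU^*)(z)$. This is at most 0 if $z$ is unknown, and at most $\tau+\gamma\max(\hat U-U^*)$ otherwise. Hence $\hat U\le U^*+H\tau$.

Put $D(x')=(\mathcal BU^*)(x',\pi(x'))-\hat U(x')$. Then $U^*-\hat U\le D\le1$ and $D\ge g-H\tau$. If the greedy entry at $x'$ is known, Lemma 1 gives

$$
D(x')\le\tau+\gamma\,\hat{\mathbb E}[(U^*-\hat U)(x'')]\le\tau+\gamma\,\hat{\mathbb E}[D(x'')],
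$$

where $x''$ is the next state in the model.

Let $\psi$ be the model probability of executing an unknown entry within $T$ steps from $x$. Iterating the inequality gives $D(x)\le H\tau+\gamma^T+\psi$. Since $\gamma^T\le\epsilon/(16H)=H\tau$,

$$
\psi\ge\frac{\epsilon}{2H}-\frac{3\epsilon}{16H}=\frac{5\epsilon}{16H}.
$$

Let $\mathcal E$ be the set of paths from $x$ that end at their first unknown greedy entry, have fewer than $T$ transitions, and use no rare transition. Because $T\le4H^2/\epsilon$, we have $3LT/m\le\epsilon/(16H)$. Thus $\hat P(\mathcal E)\ge\epsilon/(4H)$.

No path in $\mathcal E$ extends another, and $\kappa\ge1$. Induction on the length therefore gives $\sum_{\omega\in\mathcal E}\hat P(\omega)^2/P(\omega)\le\kappa^T$. By Cauchy–Schwarz, $\hat P(\mathcal E)^2\le\kappa^TP(\mathcal E)$. ∎

### A.3 Proof of Theorem 3

A step makes *progress* if it records one of the first $m$ samples of an environment pair or observes a new automaton pair. There are at most $N_0=|S||A|m+|S||Q|$ such steps, and the policy is fixed between them.

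Work first on the event of Lemma 1. At a mistake,

$$
\epsilon<U^\pi(x)-U^*(x)=\mathbb E^\pi_x\sum_t\gamma^tg(x_t)\le\frac\epsilon2+H\gamma^T+H\Pr\Big[\exists\,t<T:\ g(x_t)\ge\frac{\epsilon}{2H}\Big].
$$

The last probability is thus at least $\epsilon/(4H)$. Executing an unknown entry makes progress with probability at least $\rho$. By Lemma 2, progress occurs within $2T$ steps with probability at least

$$
p_0=\rho\,(\epsilon/4H)^3\kappa^{-T}.
$$

Now drop the conditioning. Call a time *active* if, given the history, progress occurs within $2T$ steps with probability at least $p_0$. This probability is determined by the current state, counters and policy. On the event of Lemma 1, every mistake is active.

Open a window of $2T$ steps at each active time that is not already in a window. Let $I_j$ indicate progress in window $j$. Given the history at its opening, $\mathbb Ee^{-I_j}\le e^{-p_0/2}$. Since $\sum_jI_j\le N_0$, the probability of opening $w$ windows is at most $e^{N_0-p_0w/2}$.

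Take $w=\lceil2(N_0+\ln(2/\delta))/p_0\rceil$. Together with Lemma 1, this gives at most $2Tw$ mistakes with probability $1-\delta$. ∎

## B Detailed Proofs for the Lower Bound

### B.1 Notation and Preliminaries

**Size.** A node of a chain or game stores $O(r)$ field elements and $O(r+\ell)$ further bits. Hence $\nu=2^{O(r\ell)}$ and $k=O(r\ell)$. The whole automaton has $2^{O(r\ell)}$ states, and we pad it to the size stated in Theorem 6.

Also, $r\ell\le3\log|S|\log H$ and $W\ge|S|/3$. So $n\Delta^2=\Omega(\Lambda)$. For large enough $C_0$,

$$
k+2\le0.06H,\qquad n\Delta^2\ge5,\qquad \min\{m,W\}\ge600. \tag{B.1}
$$

**Sinks.** Call $o_0,o_1,o_2$ and the sampled faces *visible*. Consider the agent in a sink of rate $\theta$, with jumps suppressed. We claim that almost surely all entries of the sink at visible states become known.

The counters change only finitely often. Suppose they stop changing while such an entry is unknown. From every visible state, the model then contains a path to an unknown entry, so $\hat U<\theta$ there. A policy that never meets an unknown entry has model loss $\theta$. The greedy policy therefore meets one with positive model probability, and hence makes progress with positive true probability. Visible states recur, so progress eventually occurs almost surely. This proves the claim.

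The run starts in a sink. In the ideal run, all environment pairs at visible states are therefore frozen before the first jump. The model never leaves the visible states, and at the other reachable states all actions have the same effect. We may thus ignore the estimates and entries at those states. Once the agent has settled in a sink, its model loss equals its rate.

**Other nodes.** After the first jump, the entry for an edge is known exactly when that edge has been traversed. A roll is known exactly when every sampled face has appeared at that node. The auxiliary transitions are learned immediately afterwards.

Known entries have positive model loss. So, at a choice or die node, the agent executes an unknown entry whenever there is one.

**The schedule.** When all edges of a schedule node are known, looping forever has loss $1/(2H)$, while leaving has loss at least $1/H$. The agent then settles there. Consequently, it traverses each edge from the schedule to a target exactly once, in the prescribed order. After that it repeatedly passes through the schedule to the counting chain.

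Outside the schedule, the graph has no cycles other than the loops at sinks, even when hidden successors are included. Each excursion from the schedule thus returns after a bounded number of jumps and enters at most one reservoir, once.

**The real run.** Fix a number $R$ of jumps. There are finitely many configurations of state, counters and policy. From each one that follows a jump in the ideal run, and from the initial one, the settling time is almost surely finite. Choose $t_0$, independent of $p$, that each of these times exceeds with probability at most $0.005/R$. If $p\le0.005/(Rt_0)$, the real and ideal runs can be coupled to agree through $R$ jumps with probability at least $0.99$.

### B.2 Proof of Lemma 4 (Encoded Estimate)

*Part 1.* The difference $\hat\mu(B)-\mu(B)$ is the total variation distance between $\hat\mu$ and $\mu$. Let $X=m\hat\mu(i)-m/W$. This centered binomial variable has variance $v\ge m/(2W)$ and fourth moment at most $3v^2+v$. Hölder's inequality gives

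$$
\mathbb E|X|\ge\frac{v^{3/2}}{(3v^2+v)^{1/2}}\ge\frac12\min\{v,\sqrt v\}.
$$

The expected distance is therefore $\frac{W}{2m}\mathbb E|X|\ge2\Delta$. One sample changes the distance by at most $1/m$. By McDiarmid's inequality, the distance is below $\Delta$ with probability at most

$$
e^{-2m\Delta^2}=e^{-\min\{m,W\}/128}\le0.01.
$$

By Hoeffding's inequality, each value of the first coordinate has $\hat\mu$-probability at most $2/3$, except with probability $2e^{-m/18}\le0.01$. Each value of a challenge then has probability at most $(2/3)^\ell<1/H$.

*Part 2.* Three visits make a choice node known. At a die node that is not yet known, at most two visits are spent on edges, and the others roll. The first part of the schedule provides $n_0$ visits to each node. All $\nu$ nodes thus become known, except with probability $\nu W(1-1/W)^{n_0-2}\le0.01$.

*Part 3.* A reservoir has $2^k$ edges numbered 0 or 1 on its last level, and each passage traverses at most one of them. The first part of the schedule causes at most $\nu n_0<2^k$ passages. Every reservoir therefore keeps an untraversed edge. While it has one, its model loss is at most $1-\gamma^k\le k/H$.

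A fully known subtree has loss 1, and a subtree with an untraversed edge has loss less than 1. Each passage therefore traverses a new edge if one remains.

In the second part of the schedule all readers are known, so the erasing chains compute $f(u)$ correctly. A reservoir with $f(u)=y$ is not entered. A reservoir with $f(u)\ne y$ is entered $3\cdot2^k$ times, which exceeds its number of edges. It becomes fully known and has loss 1. ∎

### B.3 Proof of Lemma 5 (Honest Planning)

*The agent plays.* Consider the strategy that announces true values and true slopes and never quits. Since $f$ is affine in each coordinate, both claims stay true and every equality test is passed.

In the model, the score is binomial with parameters $n$ and $\hat\mu(B)\ge|B|/W+\Delta$. By Hoeffding's inequality, the strategy reaches a reservoir with $f(u)=y$ except with probability $e^{-n\Delta^2/2}$. By (B.1), its model loss is at most

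$$
\frac{2+0.06H+k}{H}+e^{-5/2}<\frac14 .
$$

The other root edges have losses $1/4$ and 1, so the agent takes edge 1.

*The agent quits at dishonest checkpoints.* We prove by backward induction over program positions that a dishonest checkpoint has model loss $1/2$, attained only by quitting.

At such a checkpoint, one announced affine function differs from the corresponding restriction of $f$. The two agree at no more than one point. Except with model probability $\zeta<1/H$, the challenge therefore leaves a false claim.

Suppose that it does. If an equality test follows, the test either leads to the dead sink or leaves the false claim $(u,y)$. Whatever the agent announces afterwards, it takes steps of cost 1 until it reaches one of three places:

- the dead sink, with loss 1;
- a reservoir with $f(u)\ne y$, with loss 1;
- a later checkpoint, which is dishonest because it carries a false claim, and has loss $1/2$ by induction.

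Abandoning a challenge midway also leads to the dead sink. Hence continuing has model loss at least

$$
(1-\gamma)+\frac{\gamma(1-\zeta)}2\ge\frac12+\frac1{2H}-\frac\zeta2>\frac12 .
$$

Quitting has loss $1/2$, which completes the induction.

*Reservoirs are rarely reached.* An agent that reaches a reservoir has passed every checkpoint, so every checkpoint was honest. In particular, each bit announced after a roll was the true value of $f$ at that face. The score is then the number of the $n$ scoring rolls that fell in $B$.

In the true process these rolls are independent and uniform. By Hoeffding's inequality, their count reaches $n(|B|/W+\Delta/2)$ with probability at most $e^{-n\Delta^2/2}$. ∎

### B.4 Proof of Theorem 6

Let $M=\lfloor e^{n\Delta^2/2}/100\rfloor$, and consider the ideal run on the event of Lemma 4. After the schedule is completed, every excursion runs the counting chain and arrives at $G_{|B|}$.

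The conditions of Lemma 4 persist until a reservoir is entered. By Lemma 5 and a union bound, with probability at least $0.99$ no reservoir is entered in the first $M$ games. The agent then takes edge 1 at the root in all of them.

For $p=0$, edge 0 at the root has true loss $1/4$. After edge 1, every step costs at least $1/2$, whatever the agent does. Allowing jumps changes the loss of any policy by at most $Hp$. So for $p<1/(40H)$, every policy that takes edge 1 is more than $1/5$ worse than optimal. Each of the $M$ games thus begins with a mistake.

The number of jumps needed to finish the schedule and these games is bounded independently of $p$. Choose $p$ small enough for the coupling of Appendix B.1 as well. The real run then makes at least $M$ mistakes with probability at least $0.95$. Since $n\Delta^2=\Omega(\Lambda)$ and $\Lambda\ge C_0$, we have $M\ge e^{c_0\Lambda}$. ∎
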